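# A Short Proof of the Guarantees of Online Action Model Learning with OLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLAM algorithm of Lamanna et al. (2021) learns a lifted STRIPS domain by planning its own experiments. Its authors prove that it terminates, that one of its two output models is correct everywhere, and that the other is correct and integral from the final state. We give a shorter, self-contained proof of all these guarantees in the original setting: a finite vocabulary, full observability, positive preconditions, consistent effects, distinct action arguments, and exact planning. The proof rests on a closed form for the learned effects. It follows from this form that the learned model is exact wherever OLAM sees no reason to experiment. That single fact gives termination, as well as correctness and integrity from the final state.

## Introduction

An agent that learns an action model while acting has to plan its experiments with a model that may still be wrong. One must therefore show that it keeps making progress, and that it does not stop too early. Lamanna et al. (2021) establish both for their algorithm OLAM, which returns two models, $\mathcal M$ and $\mathcal M^-_?$. Under the assumptions listed in the Problem section, their main result has four parts:

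- OLAM terminates;
- $\mathcal M^-_?$ correctly approximates the true domain, over every set of objects;
- $\mathcal M$ correctly approximates the environment from the final state;
- $\mathcal M$ integrally approximates the environment from the final state.

The original proof uses six lemmas, two of which enclose the true effects between lower and upper bounds. Three separate arguments then analyse how the learned model could be wrong. Termination is a case analysis on whether a plan reaches its target, on the outcome of the experiment, and on the first deviation from the plan. Correctness and integrity of $\mathcal M$ each trace a mispredicted atom to a contradiction.

In this paper we compute the learned effects instead of bounding them. Throughout a run,

$$\text{learned additions}=\text{true additions}\setminus\text{learned preconditions},$$
$$\text{learned deletions}=\text{true deletions}\setminus\text{uncertain deletions}.$$

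These equalities show directly that $\mathcal M$ agrees with the environment on every state–action pair that OLAM regards as uninformative. This replaces all three arguments. When OLAM stops, all reachable pairs are uninformative, so correctness and integrity hold together. An iteration that learned nothing would execute only uninformative pairs, so it would follow its plan all the way to the informative pair it had selected, which is impossible.

The proof has two short lemmas and uses no external result. We also observe that one of OLAM's three exploration conditions never holds, and that $\mathcal M^-_?$ too is integral from the final state.

## Related work

The closest work is that of Lamanna et al. (2021), to whom the algorithm, the definitions and the four guarantees are due. We follow the numbering of their workshop version, and we know of no proof of these guarantees other than theirs. We retain, with proof, three of their elementary observations: grounding with distinct constants is a renaming, true preconditions are never discarded, and each recorded failure contains a true precondition (their Lemmas 1, 2 and 6).

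Our first equality has antecedents in safe learning from given traces (Stern and Juba 2017). In proving their Theorem 4, Juba, Le, and Stern (2021) use the fact that an effect not yet learned must be a learned precondition. Aineto and Scala (2024, Lemma 8 of the arXiv version) express the smallest effect set consistent with the data as the largest one minus the learned preconditions. Their learners keep negative literals as preconditions, and so obtain models that are exact wherever they allow an action. OLAM keeps only positive preconditions, and during a run its model can allow an action while mispredicting its deletions. Our second equality shows that the uncertain deletions play the role of the missing negative preconditions.

The idea that an agent either follows its model or meets something new comes from the analyses of $E^3$ (Kearns and Singh 2002) and R-max (Brafman and Tennenholtz 2002), and underlies KWIK learning (Li, Littman, and Walsh 2008). Our termination argument is a deterministic instance of it. Mehta, Tadepalli, and Fern (2011) prove convergence for other action model learners that plan their own exploration. Our contribution is the closed form for OLAM and the resulting common proof of its guarantees.

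## Problem

Fix finite sets $\mathcal P$ of predicates and $\mathcal O$ of operator names. Each operator $op$ has a tuple $\boldsymbol x$ of distinct parameters. We write $L$ for the finite set of atoms built from $\mathcal P$ and $\boldsymbol x$, leaving $op$ implicit.

**Definition 1 (Planning domain).** *A planning domain assigns to each operator a schema $\langle P,A,D\rangle$ of three subsets of $L$: its preconditions, additions and deletions.*

A *ground action* $a=op(\boldsymbol c)$ substitutes pairwise distinct constants $\boldsymbol c$ for $\boldsymbol x$. Since the constants are distinct, the substitution is injective on $L$ and merely renames its atoms. **Whenever a ground action is fixed, we identify $L$ with its image under this renaming.** Equalities, inclusions and intersections among subsets of $L$ do not depend on the ground action chosen.

**Definition 2 (Finite-state machine).** *For a domain $\mathcal M$ and a set $\mathcal C$ of constants, the states of $\mathcal M(\mathcal C)$ are the sets of ground atoms over $\mathcal C$. A ground action $a$ with schema $\langle P,A,D\rangle$ is applicable in $s$ if $P\subseteq s$. In that case $(s,a,t)$ is a transition, where $t=(s\cup A)\setminus D$.*

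If $A\cap D=\emptyset$, every such transition satisfies

$$t\setminus s=A\setminus s,\qquad s\setminus t=D\cap s,\qquad D\cap t=\emptyset. \tag{1}$$

A state is *reachable* from $s$ if a possibly empty sequence of transitions leads to it from $s$. The actions of that sequence form a *plan*.

The environment is $\mathcal M'(\mathcal C)$, where $\mathcal C$ is finite and $\mathcal M'$ is an unknown domain, the *ground-truth model*. We write $\langle P',A',D'\rangle$ for its schemas and assume $A'\cap D'=\emptyset$. The agent knows $\mathcal P$, $\mathcal O$ and $\mathcal C$, and observes the whole state. Executing an action that is applicable in $\mathcal M'$ performs its transition. Executing any other action reports a failure and leaves the state unchanged. As in the original analysis, the planner is exact: it decides reachability in the learned model and returns a plan whenever one exists.

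**Definition 3 (Correctness).** *$\mathcal M(\mathcal C)$ correctly approximates $\mathcal M'(\mathcal C)$ from $s_0$ if, whenever $s$ is reachable from $s_0$ in $\mathcal M(\mathcal C)$, each transition $(s,a,t)$ of $\mathcal M(\mathcal C)$ is matched by a transition $(s,a,t')$ of $\mathcal M'(\mathcal C)$ with $t\subseteq t'$. If this holds for all $\mathcal C$ and all $s_0$, then $\mathcal M$ correctly approximates $\mathcal M'$.*

**Definition 4 (Integrity).** *$\mathcal M(\mathcal C)$ integrally approximates $\mathcal M'(\mathcal C)$ from $s_0$ if, whenever $s$ is reachable from $s_0$ in $\mathcal M(\mathcal C)$, each transition $(s,a,t')$ of $\mathcal M'(\mathcal C)$ is matched by a transition $(s,a,t)$ of $\mathcal M(\mathcal C)$ with $t'\subseteq t$.*

## Learning algorithm

OLAM stores six sets for each operator.

| Here | Original notation | Content |
|---|---|---|
| $P$ | $\mathsf{pre}(op)$ | learned preconditions |
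| $A$, $D$ | $\mathsf{eff}^+_!(op)$, $\mathsf{eff}^-_!(op)$ | learned additions and deletions |
| $A_?$, $D_?$ | $\mathsf{eff}^+_?(op)$, $\mathsf{eff}^-_?(op)$ | uncertain additions and deletions |
| $F$ | $\mathsf{pre}_\perp(op)$ | a family of subsets of $L$, recording failures |

Their current values define two domains:

$$\mathcal M \text{ with schemas } \langle P,A,D\rangle,\qquad \mathcal M^-_? \text{ with schemas } \langle P,A,D\cup D_?\rangle .$$

A pair $(s,a)$ of a state and a ground action is *informative* if the sets stored for the operator of $a$ satisfy at least one of the following conditions, numbered (2)–(4) in the original:

- **(C1)** $P\setminus s\notin F$;
- **(C2)** $P\subseteq s$ and $A_?\not\subseteq s$;
- **(C3)** $P\subseteq s$ and $D_?\cap s\neq\emptyset$.

Algorithm 1 is OLAM in this notation. Each update concerns the operator of the action just executed. That action changes only atoms of $L$, so line 11 produces subsets of $L$. The choices on line 4 are arbitrary.

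**Algorithm 1: OLAM (Lamanna et al. 2021)**

```
 1  s ← OBSERVE()
 2  for every operator:  P, A?, D? ← L;   A, D ← ∅;   F ← {∅}
 3  while some informative pair (s*, a*) has s* reachable from s in M(C) do
 4      choose such a pair, and a plan a1, …, ak from s to s* in M(C)
 5      for a = a1, …, ak, a* do
 6          if EXECUTE(a) fails then
 7              F ← F ∪ {P \ s};   exit the for loop
 8          else
 9              t ← OBSERVE()
10              P ← P ∩ s
11              A ← A ∪ (t \ s);     D ← D ∪ (s \ t)
12              A? ← A? ∩ s ∩ t;     D? ← D? \ (s ∪ t)
13              s ← t
14  return M and M⁻?
```

## Termination, correctness and integrity

The assumptions of the Problem section apply throughout. We treat an execution together with its updates as one step. The lemmas hold after initialization and after every step.

**Lemma 1 (Closed form).** *For every operator:*

*(a) $P'\subseteq P$, and every nonempty member of $F$ meets $P'$;*

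*(b) $A=A'\setminus P$ and $D=D'\setminus D_?$.*

*Proof.* Both claims hold after line 2. Assume that they hold before an action is executed in $s$.

If the action fails, the only update inserts $P\setminus s$ into $F$. This set contains $P'\setminus s$, which is nonempty because of the failure.

If the action succeeds with result $t$, then $F$ is unchanged and $P'\subseteq P\cap s$, which preserves (a). By (1) applied to $\mathcal M'$, we have $t\setminus s=A'\setminus s$ and $s\setminus t=D'\cap(s\cup t)$. The new values of $A$ and $D$ are therefore

$$(A'\setminus P)\cup(A'\setminus s)=A'\setminus(P\cap s),$$
$$(D'\setminus D_?)\cup\big(D'\cap(s\cup t)\big)=D'\setminus\big(D_?\setminus(s\cup t)\big).$$

The sets subtracted on the right are the new values of $P$ and $D_?$. ∎

**Lemma 2 (Agreement).** *If $(s,a)$ is not informative, then $a$ is either inapplicable in $s$ in both $\mathcal M$ and $\mathcal M'$, or applicable in both with the same result.*

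*Proof.* Since (C1) is false, $P\setminus s\in F$. If this set is nonempty, it meets $P'$ by Lemma 1(a), and $a$ is applicable in neither model.

Otherwise $P'\subseteq P\subseteq s$, so $a$ is applicable in both, and $D_?\cap s=\emptyset$ because (C3) is false. Lemma 1(b) now gives

$$A\setminus s=A'\setminus s,\qquad D\cap s=D'\cap s,\qquad A\cap D=\emptyset.$$

By (1), the two models change the same atoms. ∎

**Theorem 1 (Termination).** *Every run of OLAM terminates.*

*Proof.* Immediately after a step that executes $a$ in a state $s$, the pair $(s,a)$ is not informative. Indeed, a failure leaves $P\setminus s\in F$ and, since $P'\subseteq P$, also $P\not\subseteq s$. A success leaves $P\setminus s=\emptyset\in F$, $A_?\subseteq s$ and $D_?\cap s=\emptyset$.

Each iteration of the while loop is finite. Each stored set has finitely many possible values, and either only grows or only shrinks. An infinite run would thus contain an iteration in which no stored set changes.

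Throughout that iteration, $\mathcal M$ and the set of informative pairs are fixed. By the first paragraph, every pair executed in it is uninformative, so by Lemma 2 its outcome is the one that $\mathcal M$ predicts. Hence $a_1,\dots,a_k$ succeed in turn and lead to $s^*$. The agent then executes $a^*$ in $s^*$, so $(s^*,a^*)$ is uninformative, contrary to its choice. ∎

**Theorem 2 (Correctness of $\mathcal M^-_?$).** *$\mathcal M^-_?$ correctly approximates $\mathcal M'$.*

*Proof.* Lemma 1 gives $P'\subseteq P$, $A\subseteq A'$ and $D'\subseteq D\cup D_?$. These inclusions persist under grounding with any set of constants. So an action applicable in a state $s$ in $\mathcal M^-_?$ is also applicable in $\mathcal M'$, and

$$(s\cup A)\setminus(D\cup D_?)\subseteq(s\cup A')\setminus D'. \qquad ∎$$

**Theorem 3 (Correctness and integrity of $\mathcal M$).** *Let $s_f$ be the final state of OLAM. At every state reachable from $s_f$ in $\mathcal M(\mathcal C)$, the machines $\mathcal M(\mathcal C)$ and $\mathcal M'(\mathcal C)$ have the same outgoing transitions. In particular, $\mathcal M(\mathcal C)$ approximates $\mathcal M'(\mathcal C)$ both correctly and integrally from $s_f$.*

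*Proof.* On termination the test on line 3 is false, so no pair $(s,a)$ with $s$ reachable from $s_f$ is informative. Apply Lemma 2. ∎

This proves Theorems 1–4 of Lamanna et al. (2021), the last two of which are combined in Theorem 3. We close with two observations that the proof does not need.

First, lines 2, 10 and 12 maintain $A_?\subseteq P$, so (C2) never holds. Both $A_?$ and (C2) can be removed from OLAM without changing its behaviour.

Second, Theorem 3 also holds with $\mathcal M^-_?$ in place of $\mathcal M$. An atom that enters $A$ on line 11 lies in $t$ and is excluded from $D_?$ on line 12, so $A\cap D_?=\emptyset$. At an uninformative pair with $P\subseteq s$, the set $D_?$ is therefore disjoint from $s\cup A$, and deleting it has no effect. The two output models thus have the same transitions at every state reachable from $s_f$ in $\mathcal M(\mathcal C)$, and hence the same states reachable from $s_f$.

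## Conclusions

We have proved all four guarantees of OLAM, for the unchanged algorithm and in its original setting. The equalities $A=A'\setminus P$ and $D=D'\setminus D_?$ identify exactly which effects the learner lacks, and such effects change nothing at an uninformative pair. Termination, and the correctness and integrity of $\mathcal M$ from the final state, then follow from one agreement lemma. The argument relies on exact observations and distinct action arguments, and makes no claim beyond that setting.

## References

Aineto, D.; and Scala, E. 2024. Action Model Learning with Guarantees. In *KR*. arXiv:2404.09631.

Brafman, R. I.; and Tennenholtz, M. 2002. R-max: A General Polynomial Time Algorithm for Near-Optimal Reinforcement Learning. *J. Mach. Learn. Res.* 3: 213–231.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*. Extended version: arXiv:2107.04169.

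Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Mach. Learn.* 49: 209–232.

Lamanna, L.; Saetti, A.; Serafini, L.; Gerevini, A. E.; and Traverso, P. 2021. Online Learning of Action Models for PDDL Planning. In *ICAPS Workshop on Knowledge Engineering for Planning and Scheduling (KEPS)*. Conference version in *IJCAI*, 4112–4118.

Li, L.; Littman, M. L.; and Walsh, T. J. 2008. Knows What It Knows: A Framework for Self-Aware Learning. In *ICML*.

Mehta, N.; Tadepalli, P.; and Fern, A. 2011. Autonomous Learning of Action Models for Planning. In *NIPS*, 2465–2473.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*. arXiv:1705.08961.
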